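# Beyond Finitely Many Deviated Components: Efficient Estimation of the Deviation from a Black Box Density

Claude

*Autonomous unpublished manuscript*

## Abstract

In the deviating mixture model, data follow $(1-\lambda)H_0+\lambda f*G$, where $H_0$ is a known black box distribution and $f$ is a known kernel. Existing theory for this model takes $G$ to have a bounded number of atoms in a compact set. We remove every assumption on $G$ and determine how well the deviated proportion $\lambda$ can be learned. The root-$n$ rate is attainable if and only if $H_0$ has a singular part. If $H_0$ has a density with jumps, as a leaky ReLU generator typically does, and $f$ is standard Gaussian, the local minimax squared error is $(1+o(1))\sqrt{\log n}/(nI)$ in every dimension. The information $I$ is an explicit integral over the jump set. One estimator attains this constant at every parameter and gives confidence intervals that are valid uniformly over all black boxes. We also treat jumps in higher derivatives, other supersmooth kernels, and a growing number of components.

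## 1 Introduction

A density that was expensive to train tends to stay in use after the population has changed. The first question about new data is then how much of it the old model fails to explain. Do, Ho and Nguyen [4] formalized this question through the *deviating mixture model*. For a location kernel, it gives i.i.d. observations $X_1,\dots,X_n\in\mathbb R^d$ the law

$$(1-\lambda)H_0+\lambda\int f(\cdot-\theta)\,G(d\theta).\tag{1}$$

The distribution $H_0$ is known, and may come from a neural network or a kernel density estimate. The proportion $\lambda$ and the mixing distribution $G$ are unknown.

In [4], $G$ has at most $K$ atoms in a compact set, $K$ is fixed, and the constants depend on the true parameters. A real change in a population need not be so simple, and we ask how rich the deviation can be before $\lambda$ can no longer be learned. If the deviating distribution is completely arbitrary, $\lambda$ is not identifiable [15]. If it is an arbitrary Gaussian mixture, the linear independence arguments of [4] give no bound, because signed Gaussian mixtures approximate every density in $L^1$.

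We show that for the nonsmooth densities that neural networks produce, leaving $G$ arbitrary costs very little. Let $f$ be standard Gaussian, and let the density of $H_0$ jump across a surface $\Gamma$. Write $p^+,p^-$ for the one-sided limits on $\Gamma$ of the density of the data. The local minimax squared error for $\lambda$ is then

$$(1+o(1))\,\frac{\sqrt{\log n}}{n\,I},\qquad I=\frac1{\pi(1-\lambda)^2}\int_\Gamma (p^+-p^-)\log\frac{p^+}{p^-}.\tag{2}$$

The error is thus of order $(\log n)^{1/4}/\sqrt n$, uniformly over all $G$ and in every dimension. This is smaller than the bound $\sqrt{\log n/n}$ of [4] for one fixed finite mixture.

**Relations to existing works.** Uniform inverse bounds and minimax lower bounds were left open in [4]. For a single deviated component they are studied in [8] and [5]. For a nonparametric Gaussian mixture, the proportion has mainly been studied when the known component is itself a member of the Gaussian family. Extra conditions on $G$ are then needed and the rates are slow: logarithmic under smoothness conditions [3], and $\exp(-c\log n/\log\log n)$ under separation [14]. Patra and Sen [15] allow an arbitrary deviation and estimate the smallest proportion compatible with the data.

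The model (1) is convex in $\lambda G$, so the theory of Donoho and Liu [6] relates the minimax rate to a Hellinger modulus and suggests linear estimators. It does not evaluate the modulus or give the exact constant. Logarithmic losses for functionals of analytic densities appear in [11] and [2], and our use of the van Trees inequality along a band-limited direction is in the spirit of [11]. In our problem the variance of the observations jumps exactly where the information lies. We handle this with the diagonalization of the finite Hilbert transform [12]. Quadratic functionals that concentrate on jump sets are studied in [17]. To our knowledge, formula (2) is new.

**Contributions.** We characterize identifiability and root-$n$ estimability for every black box. When a derivative of the black box density has jumps, we prove an inverse bound and a local minimax bound, both with exact constants, and construct an efficient estimator. We also bound the growth of the risk with the number of components, sharply when $d=1$. For standard Gaussian $f$ and arbitrary $G$, the rates are as follows.

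| Black box | Minimax squared error for $\lambda$ |
|---|---|
| Has a singular part | $\asymp 1/n$ |
| Density with jumps in its $m$-th derivative | $\sim(\log n)^{m+1/2}/(nI_*)$ |
| Gaussian kernel estimate, bandwidth $\tau<1$ | $n^{-(1-\tau^2)+o(1)}$ |
| Gaussian kernel estimate, bandwidth $\tau\ge1$ | Not identifiable |

**Organization.** Section 2 treats identifiability and defines the information. Section 3 states the main results, and Section 4 discusses their limits. All proofs are in the Supplement.

**Notation.** The parameter is $\mu=\lambda G$. It ranges over the set $\mathcal M$ of positive measures on $\mathbb R^d$ with mass $\lambda\le1$, and $\mathcal M_K$ consists of those with at most $K$ atoms and no other mass. We write $P_\mu$ for the law (1), and $p_\mu,h_0$ for the densities of $P_\mu,H_0$ when they exist. Put

$$R_n(\mathcal U)=\inf_{\tilde\lambda}\sup_{\mu\in\mathcal U}\mathbb E_\mu(\tilde\lambda-\lambda)^2,\qquad R_n=R_n(\mathcal M).$$

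The total variation norm is $\|\sigma\|$, and $d_H^2(p,q)=\frac12\int(\sqrt p-\sqrt q)^2$. The Fourier transform is $\mathcal Fu(\xi)=\int e^{-i\xi\cdot x}u(x)\,dx$, and its support is the *spectrum* of $u$. The standard Gaussian density is $\phi$, the centered ball of radius $r$ is $\mathbb B_r$, and $\mathcal H$ is $(d-1)$-dimensional Hausdorff measure. We fix the probability density $w(x)=c_d(1+|x|)^{-d-1}$. Constants may depend on $d,f,H_0$ unless stated otherwise.

## 2 Identifiability and distinguishability theory

We assume throughout that the density $f$ satisfies the following condition.

**A1.** $\mathcal Ff$ has no zeros, and $-\log|\mathcal Ff(\xi)|\sim a|\xi|^\beta$ as $|\xi|\to\infty$ for some $a,\beta>0$. Outside some ball, $\mathcal Ff$ is $C^d$ and $|\partial^\alpha\mathcal Ff|\le C|\xi|^C|\mathcal Ff|$ for $|\alpha|\le d$.

The frequency at which $|\mathcal Ff|$ falls to $t$ is asymptotically

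$$T(t)=\big(a^{-1}\log(1/t)\big)^{1/\beta}.\qquad\text{Put }T_n=T(n^{-1/2}).$$

**Example 2.1.** (a) For the kernel $N(0,s^2I_d)$, $T_n=\sqrt{\log n}/s$. This also covers location-scale Gaussian mixtures with covariances $\Sigma\succeq s^2I_d$, since each is a location mixture of this kernel.

(b) For the Student kernel with $q$ degrees of freedom, $T_n=\log n/(2\sqrt q)$.

Our first result applies to every black box.

**Theorem 2.2.** Let $H_0$ be a probability measure on $\mathbb R^d$.

(a) The following are equivalent: $\mu\mapsto P_\mu$ is injective on $\mathcal M$; $R_n\to0$; there is no finite signed measure $\sigma$ with $H_0=f*\sigma$.

(b) If $H_0$ has a nonzero singular part, then $R_n\asymp1/n$. Otherwise $nR_n\to\infty$.

(c) Let $f=\phi$, and let $h_0$ be bounded with all moments finite. Then $R_n=n^{o(1)}/\Psi_n$, where

$$\Psi_n=\int|\mathcal Fh_0(\xi)|^2\min\{n,e^{|\xi|^2}\}\,d\xi .$$

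So it is the roughness of a black box that distinguishes it from infinite mixtures. Our exact results concern the following kind of roughness.

**Definition 2.3.** For an integer $m\ge0$, the density $h_0$ is *rough of order $m$* if:

**A2.** Its weak derivatives of order at most $m$ are bounded in absolute value by $Cw$. The tensor $D^mh_0$ has bounded variation on $\mathbb R^d$, and its jump set $\Gamma$ has $\mathcal H(\Gamma)>0$.

We recall the structure of a function $v$ of bounded variation [1, Section 3.7]. At a jump point $y$ there are a unit normal $\nu(y)$ and values $v^+\ne v^-$ such that, as $T\to\infty$, $v(y+z/T)$ converges in $L^1_{\rm loc}(dz)$ to $v^\pm$ on $\{\pm\nu\cdot z>0\}$. At $|Dv|$-almost every other point it converges to a constant. The restriction of $Dv$ to the jump set is $(v^+-v^-)\otimes\nu\,d\mathcal H$.

For $v=D^mh_0$ this last tensor is symmetric, so $v^+-v^-=j\,\nu^{\otimes m}$ for a scalar function $j\neq0$ on $\Gamma$. We have $|j|\le Cw$ and $\int_\Gamma|j|\,d\mathcal H<\infty$.

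Let $\Lambda(x,y)=(x-y)/(\log x-\log y)$ be the logarithmic mean, extended by continuity to $[0,\infty)^2$. Define the *information*

$$I(\mu)=\frac1{(2m+1)\pi}\int_\Gamma\frac{j^2}{\Lambda(p_\mu^+,p_\mu^-)}\,d\mathcal H\in(0,\infty],\qquad I_*=\inf_{\mu\in\mathcal M}I(\mu).\tag{3}$$

For $m=0$ and $\lambda<1$ this is the quantity in (2). For $m\ge1$, $p_\mu$ is continuous and the denominator is $p_\mu$. We have $0<I_*<\infty$, because the densities $p_\mu$ are uniformly bounded and $f*w\gtrsim w$.

**Kernel based representation.** For a kernel density estimate, the rate is decided by the bandwidth.

**Corollary 2.4.** Let $f=\phi$, and let $H_0$ be a finite mixture of Gaussians with covariance $\tau^2I_d$. If $\tau\ge1$, the model is not identifiable. If $0<\tau<1$, then $R_n=n^{-(1-\tau^2)+o(1)}$.

**Neural networks.** A network with ReLU or leaky ReLU activations is affine on each piece of a finite polyhedral partition.

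**Proposition 2.5.** Let $H_0$ be the image of $N(0,I_d)$ under such a piecewise affine map $F:\mathbb R^d\to\mathbb R^d$. Then $H_0$ has a singular part, or is Gaussian, or has a density that is rough of some order $m$. If $F$ is a homeomorphism and $|\det DF|$ is not a.e. constant, the density is rough of order $0$.

## 3 Convergence rates of the deviated proportion

We assume A1 and A2 in this section unless stated otherwise.

### 3.1 A sharp inverse bound

**Theorem 3.1.** As $t\to0$,

$$\inf\big\{d_H^2(p_\mu,p_{\mu'}):\mu,\mu'\in\mathcal M,\ |\lambda-\lambda'|=t\big\}\sim\frac{I_*\,t^2}{8\,T(t)^{2m+1}}.$$

For $f=\phi$ and $m=0$, any fitted deviating mixture with Hellinger error $\varepsilon$ therefore recovers $\lambda$ within $O(\varepsilon\log^{1/4}(1/\varepsilon))$. This includes maximum likelihood with any number of components.

### 3.2 An efficient estimator

We look for a test function that responds to $H_0$, nearly annihilates every translate of $f$, and has small variance under the data. Put $\kappa_n=e^{-\sqrt{\log n}}$, $n_0=\lceil\sqrt n\,\rceil$ and

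$$\|g\|_n^2=\int|\mathcal Fg(\xi)|^2(1+|\xi|)^{d+1}\Big(\kappa_n+\frac n{\kappa_n}|\mathcal Ff(\xi)|^2\Big)d\xi .$$

Let $\hat g$ maximize, over real $g$ with $\|g\|_n<\infty$,

$$2\int g\,dH_0-\frac1{n_0}\sum_{i\le n_0}g(X_i)^2-\|g\|_n^2 .$$

The maximum is $\hat J=\int\hat g\,dH_0>0$. Let $\hat\lambda_n$ be the point of $[0,1]$ nearest to

$$1-\frac1{(n-n_0)\hat J}\sum_{i>n_0}\hat g(X_i).\tag{4}$$

Finding $\hat g$ is a kernel ridge problem, which reduces to a linear system of size $n_0$. It uses $H_0$ only through expectations and needs no knowledge of $m$ or $\Gamma$.

**Theorem 3.2.** Let $\mu_*\in\mathcal M$ and $\mathcal U_\delta=\{\mu\in\mathcal M:\|\mu-\mu_*\|\le\delta\}$.

(a) $\displaystyle\lim_{\delta\to0}\liminf_{n\to\infty}\frac n{T_n^{2m+1}}R_n(\mathcal U_\delta)\ge\frac1{I(\mu_*)}$.

(b) $\displaystyle\lim_{\delta\to0}\limsup_{n\to\infty}\frac n{T_n^{2m+1}}\sup_{\mu\in\mathcal U_\delta}\mathbb E_\mu(\hat\lambda_n-\lambda)^2\le\frac1{I(\mu_*)}$.

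(c) $\displaystyle R_n\sim\sup_{\mu\in\mathcal M}\mathbb E_\mu(\hat\lambda_n-\lambda)^2\sim\frac{T_n^{2m+1}}{nI_*}$.

**Proof sketch.** A change in $G$ can hide the frequencies of $h_0$ below $T_n$, but not those above. The information about $\lambda$ is therefore the squared distance in $L^2(1/p_\mu)$ from $h_0$ to the functions with spectrum in $\mathbb B_{T_n}$. After magnification by $T_n$, this projection separates into one-dimensional problems, one on each normal line to $\Gamma$. For $m=0$, each asks for the best band-limited approximation of a step under a weight that also has a step. Its value involves the logarithmic mean. The optimal approximations give the least favorable direction, and the solutions of the dual problems give the optimal test function.

The same estimator gives confidence intervals.

**Theorem 3.3.** (a) Assume only A1. For $z>0$ and $Z\sim N(0,1)$,

$$\liminf_{n\to\infty}\ \inf_{H_0}\inf_{\mu\in\mathcal M}\ \mathbb P_\mu\big(|\hat\lambda_n-\lambda|\le z(n\hat J)^{-1/2}\big)\ge\mathbb P(|Z|\le z).$$

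(b) Under A2, $\mathbb P_\mu(T_n^{2m+1}\hat J\ge B)\to1$ for every $B<I(\mu)$. If also $0<\lambda<1$ and $p_\mu\gtrsim w$, then $T_n^{2m+1}\hat J\to I(\mu)$ in probability and

$$\sqrt{n/T_n^{2m+1}}\,(\hat\lambda_n-\lambda)\Rightarrow N\big(0,1/I(\mu)\big).$$

### 3.3 A growing number of components

The last result connects the finite and infinite models.

**Theorem 3.4.** Let $f=\phi$ and $\int|x|^{2m+1}h_0<\infty$. For all $K\ge1$ and $n\ge2$,

$$\frac{\min\{K^{1/d},\log n\}^{m+1/2}}n\lesssim R_n(\mathcal M_K)\lesssim\frac{\min\{K,\log n\}^{m+1/2}}n .$$

The bounds match for every $K$ when $d=1$. In any dimension, $(\log n)^d$ components are already as hard as infinitely many, up to a constant.

## 4 Discussion

When the black box density has jumps, the amount of deviation can be estimated efficiently, with valid intervals, without choosing a number of components. To leading order, all the information about it lies on the jump set. Smoothing the black box reduces this information, and smoothing it to the width of the deviating kernel destroys identifiability.

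Our results concern $\lambda$. Recovering an arbitrary $G$ contains deconvolution as a special case and is much slower. We have not shown that maximum likelihood attains the constant in Theorem 3.2. If $G$ is known to lie in a fixed compact set, the upper bounds hold but may not be sharp. Theorem 3.4 leaves a gap for $d\ge2$. Finally, $T_n$ grows slowly, so at moderate sample sizes the variance should be read from $\hat J$ and not from its limit.

## References

[1] L. Ambrosio, N. Fusco and D. Pallara. *Functions of Bounded Variation and Free Discontinuity Problems*. Oxford, 2000.

[2] C. Butucea and F. Comte. Adaptive estimation of linear functionals in the convolution model and applications. *Bernoulli*, 2009.

[3] T. T. Cai and J. Jin. Optimal rates of convergence for estimating the null density and proportion of nonnull effects in large-scale multiple testing. *Ann. Statist.*, 2010.

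[4] D. Do, N. Ho and X. Nguyen. Beyond black box densities: parameter learning for the deviated components. *NeurIPS*, 2022.

[5] D. Do, H. Nguyen, K. Nguyen and N. Ho. Minimax optimal rate for parameter estimation in multivariate deviated models. *NeurIPS*, 2023.

[6] D. Donoho and R. Liu. Geometrizing rates of convergence, II and III. *Ann. Statist.*, 1991.

[7] T. Erdélyi. Bernstein-type inequalities for linear combinations of shifted Gaussians. *Bull. London Math. Soc.*, 2006.

[8] S. Gadat, J. Kahn, C. Marteau and C. Maugis-Rabusseau. Parameter recovery in two-component contamination mixtures: the $L^2$ strategy. *Ann. Inst. H. Poincaré Probab. Statist.*, 2020.

[9] S. Ghosal and A. van der Vaart. Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. *Ann. Statist.*, 2001.

[10] R. Gill and B. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1995.

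[11] G. Golubev and B. Levit. Asymptotically efficient estimation for analytic distributions. *Math. Methods Statist.*, 1996.

[12] W. Koppelman and J. Pincus. Spectral representations for finite Hilbert transformations. *Math. Z.*, 1959.

[13] F. Nazarov. Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type. *St. Petersburg Math. J.*, 1994.

[14] T. Nguyen, D. Le, N. Bariletto and N. Ho. Local latent recovery in infinite Gaussian mixtures: sharp near-polynomial rates. arXiv:2612.13478, 2026.

[15] R. Patra and B. Sen. Estimation of a two-component mixture model with applications to multiple testing. *J. R. Stat. Soc. B*, 2016.

[16] I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*, 1994.

[17] A. Poliakovsky. Jump detection in Besov spaces via a new BBM formula. Applications to Aviles–Giga-type functionals. *Commun. Contemp. Math.*, 2018.

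---

# Supplement

## A Proofs of Section 2

### A.1 Preliminary bounds

Put $b(g)=\sup_\theta|\int g(x)f(x-\theta)\,dx|$. Then

$$\Big|\int g\,dP_\mu-(1-\lambda)\int g\,dH_0\Big|\le b(g).\tag{5}$$

Hence the estimator $1-n^{-1}\sum_i g(X_i)/\int g\,dH_0$ has mean squared error at most

$$\frac{b(g)^2+n^{-1}\int g^2dP_\mu}{(\int g\,dH_0)^2}.\tag{6}$$

For lower bounds we use Le Cam's two-point bound: two laws with $\chi^2$-divergence at most $1/n$, whose proportions differ by $t$, force a risk $\gtrsim t^2$. Comparing $\frac12\delta_0$ with $\frac12(1+n^{-1/2})\delta_0$ gives $R_n(\mathcal M_1)\gtrsim1/n$ for every $H_0$.

**Lemma A.1.** If a real $u\in L^1$ has spectrum in $\mathbb B_T$, then $u=f*\sigma$ for a finite signed measure with $\|\sigma\|\le e^{(a+o(1))T^\beta}\|u\|_1$ as $T\to\infty$.

*Proof.* Let $\zeta_T$ be a smooth radial cutoff, equal to $1$ on $\mathbb B_T$ and $0$ outside $\mathbb B_{T+1}$, with values in $[0,1]$ and derivatives bounded uniformly in $T\ge1$. Take $\sigma=u*\mathcal F^{-1}(\zeta_T/\mathcal Ff)$.

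Fix $T_0$ larger than the radius in A1. Since $\mathcal Ff$ has no zeros, Wiener's lemma gives $\zeta_{T_0}/\mathcal Ff\in\mathcal FL^1$. By A1, $(\zeta_T-\zeta_{T_0})/\mathcal Ff$ has Sobolev $H^d$ norm at most $e^{(a+o(1))T^\beta}$. Finally, $\|\mathcal F^{-1}\psi\|_1\le C\|\psi\|_{H^d}$ by Cauchy–Schwarz. ∎

**Lemma A.2.** Let $\mu\in\mathcal M$ have mass at most $1/4$, let $\sigma\ne0$ be a finite signed measure, and put $\bar\mu=\mu+|\sigma|/(4\|\sigma\|)$. If

$$\int\frac{(h_0-f*\sigma)^2}{p_{\bar\mu}}\le\varepsilon^2\le\frac14,$$

then $R_n\gtrsim\min\{\|\sigma\|^{-2},(n\varepsilon^2)^{-1}\}$, with an absolute constant. The same holds for $R_n(\mathcal M_K)$ if $\bar\mu\in\mathcal M_K$.

*Proof.* By Cauchy–Schwarz, $s=\sigma(\mathbb R^d)$ satisfies $|s-1|\le\varepsilon$. Since $p_{\bar\mu}\ge h_0/2$, the norm of $f*\sigma-sh_0$ in $L^2(1/p_{\bar\mu})$ is at most $3\varepsilon$.

Take $t=\frac14\min\{\|\sigma\|^{-1},(\sqrt n\varepsilon)^{-1}\}$. Then $\bar\mu+t\sigma\in\mathcal M$, and its mass exceeds that of $\bar\mu$ by at least $t/2$. The $\chi^2$-divergence of the two laws is at most $9t^2\varepsilon^2\le1/n$. ∎

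### A.2 Proof of Theorem 2.2

(a) If $H_0=f*\sigma$, then $\sigma(\mathbb R^d)=1$. For small $t$, the distinct parameters $t\sigma_+$ and $t\sigma_-$ give the same law.

If there is no such $\sigma$, fix $B>0$. The set $\{f*\sigma:\|\sigma\|\le B\}$ is convex and weak-* compact in $C_0(\mathbb R^d)^*$, and it does not contain $H_0$. By Hahn–Banach, some $g\in C_0$ has $\int g\,dH_0>B\,b(g)$. By (6), $\limsup R_n\le B^{-2}$, so $R_n\to0$.

If $R_n\to0$, then $P_\mu$ determines $\lambda$, hence $f*\mu$, and hence $\mu$.

(b) If a Lebesgue null set has positive $H_0$-measure, apply (6) to its indicator.

Otherwise put $q=h_0/2+f*w/4$. Then $h_0\in L^2(1/q)$ and $1/q\lesssim1/w$. So $C_c^\infty$ is dense in $L^2(1/q)$, and convergence in the Schwartz topology implies convergence in $L^2(1/q)$. Schwartz functions with compact spectrum are therefore dense in $L^2(1/q)$.

By Lemma A.1, for each small $\varepsilon$ there is $\sigma$ with $\int(h_0-f*\sigma)^2/q\le\varepsilon^2$. Lemma A.2 with $\mu=w/4$ gives $\liminf nR_n\gtrsim\varepsilon^{-2}$.

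(c) Define $g$ by $\mathcal Fg=\mathcal Fh_0\cdot\min\{n,e^{|\xi|^2}\}$. Then $\int gh_0\asymp\Psi_n$ and $\int g^2p_\mu\lesssim\|g\|_2^2\lesssim n\Psi_n$. By Cauchy–Schwarz,

$$b(g)^2\lesssim\Psi_n\int\min\{ne^{-|\xi|^2},1\}\,d\xi\lesssim\Psi_n(\log n)^{d/2}.$$

The upper bound follows from (6).

For the lower bound, put $\mathcal F\sigma=\zeta_{T_n}e^{|\xi|^2/2}\mathcal Fh_0$, $r=h_0-\phi*\sigma$ and $V=\sigma^2+nr^2$. Plancherel's identity gives $\int V\le n^{o(1)}\Psi_n$.

All derivatives of $\mathcal Fh_0$ lie in $L^2$. Consequently $\int r^2/w\to0$, and $\int Vw^{-N}\le n^{1+o(1)}$ for every fixed $N$. Since $\Psi_n\gtrsim1$, Hölder's inequality gives $\int V/w\le n^{1/N+o(1)}\Psi_n$ for every $N$. As $\|\sigma\|^2\le\int\sigma^2/w$, Lemma A.2 with $\mu=w/4$ finishes the proof. ∎

### A.3 Proof of Corollary 2.4

If $\tau\ge1$, then $H_0$ is a location mixture of $\phi$, and Theorem 2.2(a) applies.

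Otherwise $|\mathcal Fh_0|^2=e^{-\tau^2|\xi|^2}|\sum_lc_le^{-i\xi\cdot y_l}|^2$ with distinct $y_l$. The Gram matrix of these exponentials on $\mathbb B_1$ is positive definite, and translating the ball changes only the phases of the $c_l$. The integral of the second factor over any unit ball thus lies between two positive constants. Hence $\Psi_n=n^{1-\tau^2+o(1)}$. ∎

### A.4 Proof of Proposition 2.5

If a piece with nonempty interior has a singular matrix, $H_0$ has a singular part. Otherwise $h_0=\sum_A1_{F(A)}\phi_A$, where $A$ ranges over these pieces and each $\phi_A$ is a Gaussian density. The hyperplanes through the facets of the $F(A)$ divide $\mathbb R^d$ into cells. On a cell $D$, $h_0$ equals the sum $h_D$ of a subfamily of the $\phi_A$.

If all the analytic functions $h_D$ coincide, integration shows that the sum has one term, so $H_0$ is Gaussian.

If not, two cells with a common facet have different $h_D$. By analyticity, there is a least $m$ for which the $m$-th derivatives of some such pair fail to agree on their facet. All lower derivatives agree across all facets. By the divergence theorem, the weak derivatives of $h_0$ up to order $m$ are the cellwise ones. They have Gaussian decay and bounded variation, and $D^mh_0$ jumps on an open part of a facet. This is A2.

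For a homeomorphism, $h_0=(\phi/|\det DF|)\circ F^{-1}$. It jumps across the image of any facet where $|\det DF|$ changes. ∎

## B Proofs of Section 3

### B.1 The one-dimensional problem

Let $E\subset L^2(\mathbb R)$ consist of the functions whose Fourier transform vanishes on $(-1,1)$, and let $\Pi$ be the orthogonal projection onto $E$. Define the real function $\rho\in E$ by

$$\mathcal F\rho(\omega)=(i\omega)^{-m-1}1_{\{|\omega|>1\}}.$$

For $q^+,q^->0$, let $\bar q(s)=q^\pm$ on $\{\pm s>0\}$. On $E$, the operator $\Pi\bar q\Pi$ is at least $\min q^\pm$. Put

$$\gamma_q=(\Pi\bar q\Pi)^{-1}\rho .$$

This function is real and depends continuously on $q^\pm$. It satisfies $\Pi(\bar q\gamma_q)=\rho$ and $\|\gamma_q\|_2\le\|\rho\|_2/\min q^\pm$.

**Lemma B.1.** If $m=0$ or $q^+=q^-$, then

$$\int\gamma_q\rho=\int\gamma_q^2\,\bar q=\frac1{(2m+1)\pi\,\Lambda(q^+,q^-)}.$$

*Proof.* The first equality follows from $\Pi(\bar q\gamma_q)=\rho$. Since $\|\rho\|_2^2=1/((2m+1)\pi)$, the second holds when $q^+=q^-$.

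Let $m=0$. On the Fourier side, $\Pi\,\mathrm{sgn}\,\Pi$ acts on $L^2(\{|\omega|>1\})$ by

$$\psi\mapsto\frac1{i\pi}\,\mathrm{p.v.}\!\int_{|\omega'|>1}\frac{\psi(\omega')}{\omega-\omega'}\,d\omega'.$$

The map $U\psi(x)=\psi(\coth x)/\sinh x$ is unitary onto $L^2(\mathbb R)$, and

$$\coth x-\coth x'=-\frac{\sinh(x-x')}{\sinh x\,\sinh x'}.$$

So $U$ turns this operator into convolution with $-(i\pi)^{-1}\mathrm{p.v.}(1/\sinh)$. Its Fourier multiplier is $\tanh(\pi\eta/2)$.

Also $U\mathcal F\rho=-i\,\mathrm{sech}$, whose Fourier transform has modulus $\pi\,\mathrm{sech}(\pi\eta/2)$. Since $\tanh'=\mathrm{sech}^2$, the spectral measure of $\Pi\,\mathrm{sgn}\,\Pi$ at $\rho$ is uniform on $[-1,1]$, with total mass $1/\pi$. Writing $\bar q=\frac{q^++q^-}2+\frac{q^+-q^-}2\,\mathrm{sgn}$, we obtain

$$\int\gamma_q\rho=\frac1{2\pi}\int_{-1}^1\frac{du}{\frac{q^++q^-}2+\frac{q^+-q^-}2u}=\frac1{\pi\Lambda(q^+,q^-)}.\qquad∎$$

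### B.2 Magnification at the jump set

A *symbol* is a smooth function $M:\mathbb R^d\to\mathbb C$ that satisfies $M(-\xi)=\overline{M(\xi)}$, vanishes near $0$, and is constant outside a ball. Fix a radial symbol $M_0$ with $0\le M_0\le1$ and $M_0=1$ on $\{|\xi|\ge1/2\}$. For $T\ge1$ and a unit vector $\nu$, define real functions on $\mathbb R^d$ and $\mathbb R$ by

$$\mathcal FS_T^M(\xi)=T^mM(\xi/T)\mathcal Fh_0(\xi),\qquad\mathcal F\rho_{M,\nu}(\omega)=\frac{M(\omega\nu)}{(i\omega)^{m+1}}.$$

Note that $\Pi\rho_{M_0,\nu}=\rho$.

A *probe* is a finite sum $v_T=\sum_l\chi_lS_T^{M_l}$. Here the $M_l$ are symbols and the $\chi_l$ are real trigonometric polynomials with arbitrary frequencies, none depending on $T$. The *profile* of the probe is

$$\bar v(y,s)=j(y)\sum_l\chi_l(y)\,\rho_{M_l,\nu(y)}(s),\qquad(y,s)\in\Gamma\times\mathbb R.$$

We write $\iint$ for integration over $\Gamma\times\mathbb R$ against $d\mathcal H\,ds$.

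**Lemma B.2.** Let $u_T,v_T$ be probes. Then $|u_T|\le Cw$ uniformly in $T$. Suppose $|q_T|\le C/w$ and, for $\mathcal H$-a.e. $y\in\Gamma$, the function $z\mapsto q_T(y+z/T)$ converges locally in measure to $\bar q(y,\nu(y)\cdot z)$ as $T\to\infty$, possibly along a sequence. Then

$$T\int q_Tu_Tv_T\to\iint\bar q\,\bar u\,\bar v .$$

*Proof.* **Step 1: kernel representation.** For a symbol $M$ and $|\alpha|=\ell$, define $L_\alpha$ by

$$\mathcal FL_\alpha(\xi)=\frac{\ell!}{\alpha!}\,\frac{(-i\xi)^\alpha}{|\xi|^{2\ell}}\,M(\xi).$$

For $\ell=0$, this is a multiple of $\delta_0$ plus a Schwartz function. For $\ell\ge1$, a dyadic partition writes $\mathcal FL_\alpha(\xi)=\sum_{k\ge0}2^{-k\ell}\psi_k(2^{-k}\xi)$ with $(\psi_k)$ bounded in $C_c^\infty$, so $L_\alpha\in L^1$. In both cases all moments of $|L_\alpha|$ are finite, and $\int L_\alpha=0$.

Since $\sum_{|\alpha|=\ell}(i\xi)^\alpha\mathcal FL_\alpha=M$, we have

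$$S_T^M=T^{m-\ell}\sum_{|\alpha|=\ell}T^dL_\alpha(T\,\cdot)*\partial^\alpha h_0,\qquad\ell\in\{m,m+1\}.\tag{7}$$

Take $\ell=m$ and use $w(x-z/T)\le(1+|z|)^{d+1}w(x)$. This gives $|S_T^M|\le Cw$.

We also record that the image of $\sum_{|\alpha|=\ell}\nu^\alpha L_\alpha$ under $z\mapsto\nu\cdot z$ has Fourier transform $M(\omega\nu)/(i\omega)^\ell$. For $\ell=m+1$ its density is $\rho_{M,\nu}$. For $\ell=m$ its distribution function is $\rho_{M,\nu}$.

**Step 2: local limits.** Convolution with a finite measure preserves bounded $L^1_{\rm loc}$ convergence. By (7) with $\ell=m$ and the structure of $D^mh_0$, the function $u_T(y+z/T)$ therefore converges in $L^1_{\rm loc}(dz)$ to $\bar u(y,\nu\cdot z)$ at $\mathcal H$-a.e. $y\in\Gamma$. It converges to $0$ at $|D^{m+1}h_0|$-a.e. $y\notin\Gamma$.

**Step 3: integration.** By linearity, and by absorbing $\chi_l$ into $q_T$, we may take $v_T=S_T^M$. The functions $\Phi_T=q_Tu_T$ are uniformly bounded. By (7) with $\ell=m+1$,

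$$T\int\Phi_TS_T^M=\sum_{|\alpha|=m+1}\int\Big[\int\Phi_T(y+z/T)L_\alpha(z)\,dz\Big]\,\partial^\alpha h_0(dy).$$

The measures $\partial^\alpha h_0$ are finite and equal $j\nu^\alpha d\mathcal H$ on $\Gamma$. By Step 2 and dominated convergence, only $\Gamma$ contributes to the limit. By the last observation of Step 1, the limit is $\iint\bar q\,\bar u\,j\rho_{M,\nu}$. ∎

Let $\mathbb L$ be the real Hilbert space of functions on $\Gamma\times\mathbb R$ with squared norm $\iint v^2/w(y)$. It contains all profiles, because $\int_\Gamma j^2/w\,d\mathcal H<\infty$. Let $\mathbb L_{\rm hi}$ and $\mathbb L_{\rm lo}$ be the closed subspaces on which, for almost every $y$, $v(y,\cdot)\in E$ and $v(y,\cdot)\perp E$ respectively.

**Lemma B.3.** Profiles with symbols in $C_c^\infty(\{|\xi|>1\})$ are dense in $\mathbb L_{\rm hi}$. Profiles with symbols in $C_c^\infty(\{0<|\xi|<1\})$ are dense in $\mathbb L_{\rm lo}$.

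*Proof.* Let $v$ lie in one of these subspaces and be orthogonal to the corresponding profiles. For each allowed $M$, the finite measure

$$\frac{j(y)}{w(y)}\,\langle v(y,\cdot),\rho_{M,\nu(y)}\rangle\,d\mathcal H(y)$$

annihilates all trigonometric polynomials, so it is zero. Using a countable dense family of symbols, we find that for almost every $y$, $v(y,\cdot)$ is orthogonal to $\rho_{M,\nu(y)}$ for all allowed $M$.

For fixed $\nu$, the transforms $\mathcal F\rho_{M,\nu}$ exhaust the Hermitian test functions on $\{|\omega|>1\}$, respectively $\{0<|\omega|<1\}$. Hence $v=0$. ∎

### B.3 Test functions and least favorable directions

**Proposition B.4.** Let $\mu_k\in\mathcal M$, let $T=T_{(k)}\to\infty$, and let $B>0$. Suppose either that $B<I_*$, or that $\|\mu_k-\mu_*\|\to0$ and $B<I(\mu_*)$. Then there is $A>1$ such that, along a subsequence, there are real $g_k$ with spectrum in $\{(1+1/A)T\le|\xi|\le AT\}$, with $\|g_k\|_2\le A$, and with

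$$2\int g_kh_0-\int g_k^2\,p_{\mu_k}\ge BT^{-2m-1}.$$

*Proof.* Pass to a subsequence on which $\lambda_k\to\lambda$ and $\mu_k\to\mu$ vaguely, so that $\mu(\mathbb R^d)\le\lambda$. By A1, $f\in C_0$, so $f*\mu_k\to f*\mu$ locally uniformly. Put $p=(1-\lambda)h_0+f*\mu$, and let $\bar p(y,s)=p^\pm(y)$ for $\pm s>0$.

The integral (3), computed with $p$, exceeds $B$. Under the second hypothesis it equals $I(\mu_*)$. Under the first it is at least $I_*$, because adding the missing mass to $\mu$ increases $p$ and $\Lambda$ is increasing.

Consider the continuous functional on $\mathbb L_{\rm hi}$

$$D(v)=2\iint v\,j\rho-\iint v^2\,\bar p .$$

For $\varepsilon>0$, the function $v(y,\cdot)=j(y)\gamma_{p(y)+\varepsilon}$, built from the two values $p^\pm(y)+\varepsilon$, lies in $\mathbb L_{\rm hi}$. By Lemma B.1, $D(v)$ is at least the integral (3) computed with $p+\varepsilon$. By monotone convergence this exceeds $B$ for small $\varepsilon$. Lemma B.3 then gives a probe $v_T$, with symbols in $C_c^\infty(\{|\xi|>1\})$, such that $D(\bar v)>B$.

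Take $g_k=T^{-m}v_T$. Multiplication by $\chi_l$ shifts frequencies by a bounded amount, so the spectrum is as required for large $T$. The $L^2$ bound follows from $|v_T|\le Cw$. On that spectrum $M_0(\xi/T)=1$, so $\int v_Th_0=T^{-m}\int v_TS_T^{M_0}$. Lemma B.2, with $q_T=1$ and with $q_T=p_{\mu_k}$, gives

$$T^{2m+1}\Big(2\int g_kh_0-\int g_k^2p_{\mu_k}\Big)\to D(\bar v)>B.\qquad∎$$

**Proposition B.5.** Suppose $p_\mu\gtrsim w$ and $B>I(\mu)$. There are $\varepsilon,C>0$ such that, for all large $T$, $h_0=f*\sigma_T+r_T$ with

$$\sigma_T(\mathbb R^d)=1,\qquad\|\sigma_T\|\le e^{(1-\varepsilon)aT^\beta},\qquad|r_T|\le Cw,\qquad\int\frac{r_T^2}{p_\mu}\le BT^{-2m-1}.$$

*Proof.* Write $p=p_\mu$. Since $|p^+-p^-|\lesssim w\lesssim p^\pm$, the norms $\|\bar p(y,\cdot)\gamma_{p(y)}\|_2$ are bounded. Both $\bar p\gamma_p$ and $\rho_{M_0,\nu}$ project to $\rho$, so

$$v_0=j\,(\bar p\gamma_p-\rho_{M_0,\nu})\in\mathbb L_{\rm lo}.$$

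The functional $v\mapsto\iint(j\rho_{M_0,\nu}+v)^2/\bar p$ is continuous on $\mathbb L$. By Lemma B.1 it equals $I(\mu)$ at $v_0$. By Lemma B.3 it is less than $B$ at the profile of some probe $v_T$ with symbols in $C_c^\infty(\{0<|\xi|<1\})$.

Put $r_T=T^{-m}(S_T^{M_0}+v_T)$. Lemma B.2 with $q_T=1/p$ gives both bounds on $r_T$. For large $T$, the spectrum of $r_T$ omits $0$, so $\int r_T=0$. Also, $h_0-r_T$ is bounded in $L^1$ and has spectrum in $\mathbb B_{(1-\varepsilon')T}$ for some $\varepsilon'>0$. Lemma A.1 supplies $\sigma_T$, and integration gives $\sigma_T(\mathbb R^d)=1$. ∎

To apply this proposition near an arbitrary $\mu_*$, put $\mu^\eta=(1-\eta)\mu_*+\eta w/2$ for $0<\eta<1$. Its mass lies in $(0,1)$, and

$$p_{\mu^\eta}=(1-\eta)p_{\mu_*}+\tfrac\eta2(h_0+f*w)\ge c_\eta w,\qquad I(\mu^\eta)\le\frac{I(\mu_*)}{1-\eta}.\tag{8}$$

Take $B>I(\mu^\eta)$ and the corresponding $\sigma_T,r_T$. Suppose $t_0\|\sigma_T\|\to0$, and define

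$$\mu_t=\mu^\eta+t_0|\sigma_T|+t\sigma_T,\qquad|t|\le t_0 .$$

Eventually $\mu_t\in\mathcal M$. Its mass is a constant plus $t$, and $\|\mu_t-\mu^\eta\|\to0$. Since $h_0+|r_T|\le Cw$, we have, uniformly in $t$ and $x$,

$$p_{\mu_t}=p_{\mu^\eta}+t_0\big(f*|\sigma_T|-\|\sigma_T\|h_0\big)-t\,r_T\ge(1-o(1))\,p_{\mu^\eta}.\tag{9}$$

### B.4 Proof of Theorem 3.1

For the upper bound, take $T=T(t)$ and $t_0=t$, so that $t\|\sigma_T\|\le t^\varepsilon$. By (9),

$$d_H^2(p_{\mu_0},p_{\mu_t})\le(1+o(1))\frac{t^2}8\int\frac{r_T^2}{p_{\mu^\eta}}\le(1+o(1))\frac{Bt^2}{8T^{2m+1}}.$$

By (8), $B$ can be taken arbitrarily close to $I_*$.

For the lower bound, consider any sequence of pairs $p,p'$ whose proportions differ by $t\to0$. Apply Proposition B.4 to their midpoints, with $T=T(t)$ and $0<B<I_*$. Along a subsequence it gives functions $g$ with $\int gh_0\ge BT^{-2m-1}/2$. By A1 and the location of their spectrum, $b(g)\le t^{1+\varepsilon}$ eventually, for some $\varepsilon>0$. By (5) and Cauchy–Schwarz,

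$$(1-o(1))\,t^2\Big(\int gh_0\Big)^2\le\Big(\int g\,(p-p')\Big)^2\le8\,d_H^2(p,p')\int g^2\,\frac{p+p'}2 .$$

Since $x^2/y\ge2x-y$, this gives $8d_H^2\ge(1-o(1))Bt^2T^{-2m-1}$. The sequence was arbitrary, so the theorem follows. ∎

### B.5 Proof of Theorem 3.2

**Step 1: the lower bound.** Fix $\eta<\min\{1,\delta/3\}$. Use the path (9) with $T=T_n$ and $t_0=n^{-1/2+\varepsilon/4}$. Then $t_0\|\sigma_T\|\le n^{-\varepsilon/4}$, so the path eventually lies in $\mathcal U_\delta$. Its Fisher information satisfies

$$i(t)=\int r_T^2/p_{\mu_t}\le(1+o(1))BT_n^{-2m-1}.$$

The van Trees inequality [10], with the squared cosine prior on $[-t_0,t_0]$, gives

$$R_n(\mathcal U_\delta)\ge\frac1{n\sup_ti(t)+\pi^2/t_0^2}\ge(1-o(1))\frac{T_n^{2m+1}}{nB}.$$

Let $B\downarrow I(\mu^\eta)$ and then $\eta\downarrow0$. By (8) this proves (a). Optimizing over $\mu_*$ gives the lower bound in (c).

**Step 2: an oracle inequality.** In this step we use only A1, and nothing depends on $H_0$ or $\mu$. Fourier inversion and Cauchy–Schwarz give

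$$\|g\|_\infty^2\le\frac C{\kappa_n}\|g\|_n^2,\qquad b(g)^2\le\frac{C\kappa_n}n\|g\|_n^2.\tag{10}$$

Put $Q(g)=\int g^2dP_\mu+\|g\|_n^2$, and let $\hat Q$ be its empirical version on the first $n_0$ observations. Define

$$J_n(\mu)=\sup_g\Big\{2\int g\,dH_0-Q(g)\Big\}.$$

By (10), the quadratic form $g\mapsto g(x)^2$ is represented, in the Hilbert norm $\|\cdot\|_n$, by a rank one operator of Hilbert–Schmidt norm at most $C/\kappa_n$. An average of $n_0$ independent centered Hilbert space vectors of norm at most $L$ exceeds $s$ in norm with probability at most $2e^{-n_0s^2/(2L^2)}$ [16]. Hence, for large $n$, the event

$$\Omega_n=\{|\hat Q(g)-Q(g)|\le\kappa_n\|g\|_n^2\text{ for all }g\}$$

has probability at least $1-e^{-n^{1/3}}$.

Optimality of $\hat g$ gives $\hat Q(\hat g)=\hat J$. So on $\Omega_n$,

$$\|\hat g\|_n^2\le\hat J,\qquad\int\hat g^2dP_\mu\le(1+\kappa_n)\hat J,\qquad\hat J\ge\frac{J_n(\mu)}{1+\kappa_n}.\tag{11}$$

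Condition on the first $n_0$ observations and apply (6), (10) and (11). This yields

$$\mathbb E_\mu(\hat\lambda_n-\lambda)^2\le\frac{1+o(1)}{nJ_n(\mu)}+e^{-n^{1/3}}.\tag{12}$$

**Step 3: evaluating the oracle.** Take any sample sizes $n=n_k\to\infty$, and any $\mu_k$ and $B$ as in Proposition B.4. Apply that proposition with $T=T_n$. On the spectrum of $g_k$, A1 gives $|\mathcal Ff|^2\le n^{-1-\varepsilon}$ for some $\varepsilon>0$. Therefore

$$\|g_k\|_n^2\lesssim T_n^{d+1}\big(\kappa_n+n^{-\varepsilon}/\kappa_n\big)=o(T_n^{-2m-1}).$$

So $T_n^{2m+1}J_n(\mu_k)\ge B-o(1)$ along a subsequence. If (b), or the upper bound in (c), were false, there would be such a sequence on which this contradicts (12). ∎

### B.6 Proof of Theorem 3.3

(a) Work on $\Omega_n$, conditionally on the first $n_0$ observations. Multiply the error of (4) by $(n\hat J)^{1/2}$. By (5), (10) and (11), the result is a bias of size $O(\kappa_n^{1/2})$ plus a sum of independent centered terms. Each term is $O((n\kappa_n)^{-1/2})$, and their total variance is

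$$s_n^2=\frac n{n-n_0}\cdot\frac{\mathrm{Var}_\mu(\hat g)}{\hat J}\le1+o(1).$$

These bounds are uniform in $H_0$, $\mu$ and the conditioning. By Lindeberg's theorem, every sequence of these conditional laws has a subsequence converging to $N(0,s^2)$ for some $s\le1$. Projection onto $[0,1]$ only reduces the error, which proves (a).

(b) The first claim follows from (11) and Step 3 above.

Suppose $p_\mu\gtrsim w$, so that $I(\mu)<\infty$. Apply Proposition B.5 with $T=T_n$ and $B>I(\mu)$. On $\Omega_n$,

$$\Big|\int\hat g\,r_T-\hat J\Big|\le\|\sigma_T\|\,b(\hat g)\lesssim n^{-\varepsilon/2}\hat J^{1/2}=o(\hat J).$$

Since $\int r_T=0$, Cauchy–Schwarz and (11) give

$$(1-o(1))\hat J^2\le\mathrm{Var}_\mu(\hat g)\,BT_n^{-2m-1}\le(1+\kappa_n)\hat J\,BT_n^{-2m-1}.$$

Let $B\downarrow I(\mu)$ and use the first claim. We obtain $T_n^{2m+1}\hat J\to I(\mu)$ and $s_n^2\to1$, so Lindeberg's theorem gives the stated limit for (4). For $0<\lambda<1$, the projection is inactive with probability tending to one. ∎

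### B.7 Proof of Theorem 3.4

**Step 1: $K$ Gaussians are nearly band-limited to $\sqrt K$.** Inequalities of this kind on the line are due to Erdélyi [7]. We derive the version we need from the Turán–Nazarov inequality [13]. It states that if $P(s)=\sum_{l\le N}c_le^{i\omega_ls}$ with real $\omega_l$, and $A$ is a subset of positive measure of an interval $J$, then

$$\sup_J|P|\le(C|J|/|A|)^{N-1}\sup_A|P|.$$

Let $u=\phi*\sigma$, where $\sigma$ is signed and supported on at most $2K$ points. For a unit vector $\vartheta$, $\mathcal Fu(s\vartheta)=e^{-s^2/2}P(s)$ with $N\le2K$. Put

$$V=\int_{\sqrt K}^{2\sqrt K}|\mathcal Fu(s\vartheta)|^2s^{d-1}ds.$$

By Markov's inequality, $|P|^2\le2Ve^{4K}$ on at least half of this interval. So for $s\ge C_1\sqrt K$, with $C_1$ large,

$$|\mathcal Fu(s\vartheta)|^2\le2Ve^{4K}(Cs/\sqrt K)^{4K}e^{-s^2}\le Ve^{-s^2/2}.$$

Integrating in polar coordinates, for every $T\ge C_1\sqrt K$,

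$$\|\mathcal Fu\|_{L^2(\mathbb B_T^c)}\le Ce^{-T^2/5}\|\mathcal Fu\|_{L^2(\mathbb B_T)}.\tag{13}$$

**Step 2: the upper bound.** By Theorem 3.2(c), it suffices to prove $R_n(\mathcal M_K)\lesssim K^{m+1/2}/n$. Let $T=C_2\sqrt K$ with $C_2$ large, and let $g$ be the part of $h_0$ with frequencies in $\mathbb B_{2T}\setminus\mathbb B_T$. Lemma B.2, applied to a nonzero radial symbol supported in $\{1<|\xi|<2\}$, gives $\|g\|_2^2\gtrsim T^{-2m-1}$.

Let $\tilde\mu\in\mathcal M_K$ minimize, within $n^{-1/2}$, the $L^2(\mathbb B_{2T})$ distance between $\mathcal Fp_{\tilde\mu}$ and the Fourier transform of the empirical measure. Then $\Delta=\|\mathcal F(p_{\tilde\mu}-p_\mu)\|_{L^2(\mathbb B_{2T})}$ satisfies $\mathbb E\Delta^2\lesssim T^d/n$.

Write $p_{\tilde\mu}-p_\mu=u-th_0$ with $u=\phi*(\tilde\mu-\mu)$, and let $U=\|\mathcal Fu\|_{L^2(\mathbb B_T^c)}$. By (13) and the triangle inequality,

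$$U\lesssim e^{-T^2/5}(\Delta+|t|),\qquad|t|\lesssim T^{m+1/2}(\Delta+U).$$

For $C_2$ large these imply $U\lesssim e^{-T^2/5}T^{m+1/2}\Delta$, so $\mathbb EU^2\lesssim1/n$. The estimator

$$1-\frac{n^{-1}\sum_ig(X_i)-\int g\,(\phi*\tilde\mu)}{\|g\|_2^2}$$

has error $\big(\int gu+\int gp_\mu-n^{-1}\sum_ig(X_i)\big)/\|g\|_2^2$. Its mean square is $\lesssim1/(n\|g\|_2^2)\lesssim T^{2m+1}/n$.

**Step 3: a finite least favorable direction.** Let $T^2=c\min\{K^{1/d},\log n\}$ for a small constant $c\le1/8$. If $T$ is bounded, the bound $R_n(\mathcal M_1)\gtrsim1/n$ suffices, so assume $T$ is large.

Put $r=T^{-m}S_T^{M_0}$ and $u=h_0-r$. Then $|\mathcal Fu|\le1_{\mathbb B_T}$, and Lemma B.2 gives $\int r^2/w\lesssim T^{-2m-1}$. Let $\psi=\phi*\phi$ and $\chi=\psi*1_{\mathbb B_{2T}}$. Completing the square gives

$$e^{i\xi\cdot x}\psi(x)=\int\phi(x-\theta)\,e^{|\xi|^2+2i\xi\cdot\theta}\phi(\theta)\,d\theta .$$

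Translate this identity, and integrate over translations in $\mathbb B_{2T}$ and against $\mathcal Fu$. We get $\chi u=\phi*\sigma_0$ for a real $\sigma_0$ with

$$|\sigma_0|\le CT^de^{T^2}\,\phi*1_{\mathbb B_{2T}}.$$

Thus $\|\sigma_0\|\le e^{2T^2}$, and $|\sigma_0|$ has mass at most $e^{-2T^2}$ outside $\mathbb B_{5T}$.

We now match moments, as in [9]. Restrict $\sigma_0$ to $\mathbb B_{5T}$. By Carathéodory's theorem, replace its positive and negative parts by positive measures with $O(T^{2d})$ atoms in $\mathbb B_{5T}$ and the same moments up to order $2N$, where $N=\lceil113e^2T^2\rceil$. Call their difference $\sigma$, so that $\|\sigma\|\le e^{2T^2}$.

For $x\in\mathbb B_{10T}$ and $\theta\in\mathbb B_{5T}$, we have $|x-\theta|^2/2\le113T^2$. On this range the Taylor polynomial of $e^{-s}$ of degree $N$ has error at most $e^{-N}$. Hence

$$|\phi*\sigma-\chi u|\le e^{-T^2}\quad\text{on }\mathbb B_{10T}.$$

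**Step 4: the lower bound.** Let $\mu=c'\sum_{k\in\mathbb Z^d\cap\mathbb B_{11T}}w(k)\delta_k$, with $c'$ depending only on $d$ and chosen so that the mass is at most $1/4$. The measure $\bar\mu$ of Lemma A.2 has $O(T^{2d})$ atoms, which is at most $K$ when $c$ is small.

Its density $p=p_{\bar\mu}$ satisfies $p\gtrsim w$ on $\mathbb B_{10T}$. Everywhere, $p\ge h_0/2$ and $p\ge\phi*|\sigma|/(4\|\sigma\|)$. Since $h_0-\chi u=(1-\chi)h_0+\chi r$, splitting the integral at $\mathbb B_{10T}$ gives

$$\int\frac{(h_0-\phi*\sigma)^2}p\lesssim\int(1-\chi)h_0+\int\frac{r^2}w+T^{2d+1}e^{-2T^2}+\int_{\mathbb B_{10T}^c}h_0+\|\sigma\|^2\int_{\mathbb B_{5T}^c}\phi .$$

Each term is $O(T^{-2m-1})$. For the first and fourth, this uses the moment assumption and the bound $1-\chi\le Ce^{-T^2/5}$ on $\mathbb B_T$. Since $\|\sigma\|^{-2}\ge n^{-1/2}$, Lemma A.2 gives $R_n(\mathcal M_K)\gtrsim T^{2m+1}/n$. ∎
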